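\documentclass[conference,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}

\begin{document}

\title{Key Agreement over a Discrete Interference Channel with Noiseless Feedback: A Short Proof of the Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two base stations transmit to two users over a discrete memoryless interference channel, and the users reply once over a public channel. Each user wants a key that is shared with its own base station and hidden from the other user. For finite alphabets, Salimi, Jorswieck, Skoglund and Papadimitratos gave an achievable region in which each rate is a sum of two terms. The forward term comes from a wiretap code and the backward term from a secret sharing code. We give a short, self-contained proof of their theorem in which no forward key is built. The whole region follows from its backward-only special case, applied to blocks of channel uses. The only coding tool is Slepian--Wolf binning, and the rest is the chain rule, Fano's inequality and time sharing. One further estimate gives the same region under strong secrecy.
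\end{abstract}

\section{Introduction}
A noisy channel leaves its terminals with correlated observations, from which they can distill secret keys by public discussion. For two terminals and one eavesdropper, this was shown in \cite{AC} and \cite{Maurer}. Multiple access channels with public communication were studied in \cite{CN} and \cite{TW}. Pairwise keys over a generalized multiple access channel, where the users eavesdrop on one another, were studied in \cite{GMAC}. The interference channel was treated by Salimi, Jorswieck, Skoglund and Papadimitratos \cite{SJSP}. In their scenario, two base stations (BSs) serve one user each, the downlinks interfere, the uplink is public, and each key must be concealed from the other user.

This paper concerns the main theorem of \cite{SJSP}, an inner bound on the secret key capacity region for finite alphabets. Its original proof builds two keys for each BS-user pair. One is carried by a wiretap codebook. The other is taken from a covering codebook with two layers of binning. The leakage is split into three terms, which are bounded by adapting two lemmas of \cite{Liu}, and the two keys are then shown to be nearly independent. We know of no other published proof of this theorem. A general route to such bounds is provided by \cite{RR} and by the output statistics of random binning (OSRB) \cite{OSRB}. That route needs a privacy amplification theorem in addition to Slepian--Wolf coding. It also compares two protocols in total variation and then selects one instance of the shared randomness. Our contributions are:

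\begin{enumerate}
\item a reduction of the full inner bound to the special case in which both forward auxiliary variables are constant,
\item a complete proof of the bound from a single binning lemma, with one key per pair and a single chain-rule identity for its equivocation,
\item the same bound under strong secrecy, by changing only the proof of the special case.
\end{enumerate}

More specifically, each base station confines its forward sequence to one Slepian--Wolf bin, so that its user can decode that sequence. The decoded sequence is a function of the user's channel output. It is therefore allowed as part of a \emph{backward} auxiliary variable for a block of channel uses. Averaged over the bins, the backward rate of this variable contains both terms of the bound.

The ingredients are known, and only their use in this reduction is claimed here. The binning lemma is the Slepian--Wolf theorem \cite{SW}, proved as by Cover \cite{Cover}. The special case is the one-way bound of \cite{AC,Maurer}, applied to each pair. We prove it by letting the eavesdropper decode and invoking Fano's inequality, a device that goes back to Wyner \cite{Wyner}; see also \cite[Ch.~22]{EK}. Bins serve as channel codes in \cite{MM,RR,OSRB}, among others. Repeating a fixed block code and distilling a key from the repetitions appears in \cite{MW} and in \cite[Sec.~VI]{TW}. These last two ideas are the closest to our argument.

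Section II gives the setup, Section III states the results, and Section IV concludes. Appendices I and II together prove the inner bound. Appendix III is needed only for strong secrecy.

\section{Secret Key Agreement Setup}
\noindent We use the model of \cite{SJSP}. The interference channel (IC) $p(y_1,y_2|x_1,x_2)$ is memoryless, and all alphabets are finite. Throughout, $i\in\{1,2\}$ indexes a BS-user pair and $j=3-i$ indexes the other pair. Logarithms are to base 2, and $[x]^+=\max\{x,0\}$. The four terminals have independent private randomness.

\noindent\emph{Step 1) Forward transmission}: BS$i$ sends $X_i^n$ in $n$ uses of the IC, and User $i$ receives $Y_i^n$.

\noindent\emph{Step 2) Backward transmission}: User $i$ forms a message and a key $(F_i,K_i)$ as a stochastic function of $Y_i^n$, and publishes $F_i$. There is no limit on the rate of $F_i$.

BS$i$ then computes an estimate $\hat K_i$ from $(X_i^n,F_1,F_2)$.

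\begin{defi}\label{def:ach}
A nonnegative pair $(R_1,R_2)$ is achievable if, for every $\varepsilon>0$ and all large $n$, some code of length $n$ satisfies, for $i=1,2$,
\begin{align}
&\tfrac1n H(K_i)>R_i-\varepsilon,\label{rate}\\
&\Pr\{K_i\ne\hat K_i\}<\varepsilon,\label{rel}\\
&\tfrac1n I(K_i;K_j,Y_j^n,F_1,F_2)<\varepsilon.\label{sec}
\end{align}
\end{defi}

\begin{defi}
The secret key capacity region $\mathcal C$ is the set of achievable pairs.
\end{defi}

\begin{rem}\label{rem:basic}
We use three routine facts.

(a) $\mathcal C$ is closed, and it contains every nonnegative pair that lies below one of its points. This is immediate from (\ref{rate}).

(b) $\mathcal C$ is convex. Indeed, run two codes independently on complementary fractions of the block, and send all feedback at the end. Key entropies and leakages add, and the error probability is at most the sum of the two.

(c) Regard $n$ uses of the IC as one use of a larger IC, the \emph{$n$-fold IC}. If $(R_1,R_2)$ is achievable for it, then $(R_1/n,R_2/n)\in\mathcal C$. Lengths that are not multiples of $n$ are reached by padding with fixed inputs.
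\end{rem}

\section{Main Result}
\noindent The following is Theorem 1 of \cite{SJSP}.

\begin{theorem}\label{thm}
For finite-valued random variables with distribution
\begin{equation}\label{law}
p(y_1,y_2|x_1,x_2)\prod_{i=1}^2 p(v_{if})\,p(x_i|v_{if})\,p(v_{ib}|y_i),
\end{equation}
let
\begin{align*}
r_{if}&=I(V_{if};Y_i)-I(V_{if};Y_j|V_{jf}),\\
r_{ib}&=I(V_{ib};X_i|V_{if})-I(V_{ib};Y_j,V_{jf}|V_{if}).
\end{align*}
Then $\mathcal C$ contains the closed convex hull of all pairs that satisfy
\[
0\le R_i\le [r_{if}]^+ +[r_{ib}]^+,\qquad i=1,2,
\]
for some distribution of the form (\ref{law}).
\end{theorem}

Suppose that $V_{1f}$ and $V_{2f}$ are constant, and write $A_i$ for $V_{ib}$. The theorem then becomes the following backward-only statement.

\begin{pro}\label{pro}
For any IC with finite alphabets and finite-valued random variables with distribution
\begin{equation}\label{lawb}
p(y_1,y_2|x_1,x_2)\prod_{i=1}^2 p(x_i)\,p(a_i|y_i),
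\end{equation}
the pair $([d_1]^+,[d_2]^+)$ is achievable, where
\[
d_i=H(A_i|Y_j)-H(A_i|X_i).
\]
\end{pro}

Appendix I shows that this special case implies the theorem. We apply it to the $n$-fold IC with
\[
A_i=(\hat V_{if}^n,V_{ib}^n),
\]
where $\hat V_{if}^n$ is the user's estimate of the forward sequence. Fixing the bin of $V_{if}^n$ reveals at most about $nH(V_{if}|Y_i)$ bits. This leaves the other user with an uncertainty of at least about $n[r_{if}]^+$ bits on the first component of $A_i$, while BS$i$ has almost none. The second component adds $nr_{ib}$ by the chain rule. No key or public message occurs in this computation. Keys appear only in Appendix II, where Proposition \ref{pro} is proved directly.

Since the reduction never looks inside the code of Proposition \ref{pro}, it also carries over a stronger secrecy guarantee.

\begin{col}\label{col}
Theorem \ref{thm} remains true when (\ref{sec}) is replaced by the strong secrecy and uniformity condition
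\begin{equation}\label{strong}
\log|\mathcal K_i|-H(K_i|K_j,Y_j^n,F_1,F_2)<\varepsilon,
\end{equation}
where $\mathcal K_i$ is the alphabet of $K_i$.
\end{col}

\begin{rem}
Our codes use blocks of blocks, and we make no claim about their efficiency at finite length. They also use the public channel when $V_{1b}$ and $V_{2b}$ are constant, as the model permits. The scheme of \cite{SJSP} needs no feedback in that case.
\end{rem}

\section{Conclusion}
\noindent For finite alphabets, the inner bound of \cite{SJSP} is attained by ordinary one-way key distillation from the users to the base stations, applied to blocks of channel uses and combined with time sharing. This gives a proof from Slepian--Wolf binning alone, and one more estimate gives strong secrecy. The Gaussian and game-theoretic parts of \cite{SJSP} were not considered here.

\section*{Appendix I: Proof of Theorem \ref{thm}}
\noindent We begin with the binning lemma. A \emph{random binning} with $M$ labels gives each sequence an independent label, uniform on a set of size $M$.

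\begin{lem}[Slepian--Wolf]\label{lem}
Let $(A^n,B^n)$ be $n$ i.i.d.\ copies of a finite-valued pair $(A,B)$. Let $g$ be a random binning of the sequences $a^n$ with at least $2^{nH(A|B)+2n^{2/3}}$ labels. Then $A^n$ can be decoded from $(g(A^n),B^n)$ with an error probability whose mean over $g$ tends to $0$.
\end{lem}

\begin{IEEEproof}
The decoder lists all $a^n$ with
\[
-\log p(a^n|B^n)\le nH(A|B)+n^{2/3}
\]
and outputs a listed sequence with the received label, if there is one. The variable $-\log p(A^n|B^n)$ has mean $nH(A|B)$ and variance $O(n)$. By Chebyshev's inequality, $A^n$ is missing from the list with probability $O(n^{-1/3})$. The list has at most $2^{nH(A|B)+n^{2/3}}$ members, so another member shares the label of $A^n$ with probability at most $2^{-n^{2/3}}$.
\end{IEEEproof}

When the lemma applies to two decoders, the sum of their error probabilities has vanishing mean. One fixed binning for each $n$ then serves both.

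Now fix a distribution (\ref{law}), and abbreviate
\[
U_i=V_{if},\qquad W_i=V_{ib},\qquad Z_i=(Y_j,U_j).
\]
Since $U_1$ and $U_2$ are independent,
\begin{align}
r_{if}&=H(U_i|Z_i)-H(U_i|Y_i),\label{rf}\\
r_{ib}&=H(W_i|U_i,Z_i)-H(W_i|U_i,X_i).\label{rb}
\end{align}
We may assume that $r_{ib}\ge0$. Otherwise replace $W_i$ by a constant, which makes $r_{ib}=0$ and does not change $r_{if}$, $r_{jf}$ or $r_{jb}$.

\emph{1) Binning the forward sequences.} Take $n$ i.i.d.\ copies of all the variables. The Markov chain $U_i-X_i-Y_i$ gives $H(U_i|X_i)\le H(U_i|Y_i)$. By Lemma \ref{lem}, there are therefore fixed functions $S_i=g_i(U_i^n)$ with
\begin{equation}\label{HS}
H(S_i)\le nH(U_i|Y_i)+o(n)
\end{equation}
such that $U_i^n$ can be decoded with vanishing error both from $(S_i,Y_i^n)$ and from $(S_i,X_i^n)$. Let $\hat U_i^n$ be the estimate from $(S_i,Y_i^n)$, and put
\[
A_i=(\hat U_i^n,W_i^n),\qquad S=(S_1,S_2).
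\]

\emph{2) Applying the backward bound.} Condition on a value $S=s$ of positive probability. This restricts $U_1^n$ and $U_2^n$ separately. Hence $X_1^n$ and $X_2^n$ remain independent, and the kernels $p(y_1^n,y_2^n|x_1^n,x_2^n)$ and $p(w_i^n|y_i^n)$ are unchanged. Moreover, $\hat U_i^n$ is now a function of $Y_i^n$. So the conditional law of $(X_i^n,Y_i^n,A_i)_{i=1,2}$ has the form (\ref{lawb}) for the $n$-fold IC, and Proposition \ref{pro} gives an achievable pair for each $s$.

Average these finitely many pairs with weights $\Pr\{S=s\}$. By Remark \ref{rem:basic}(b,c) and $[x]^+\ge x$, we obtain a pair $(R_1^{(n)},R_2^{(n)})\in\mathcal C$ with
\begin{equation}\label{avg}
nR_i^{(n)}\ge H(A_i|Y_j^n,S)-H(A_i|X_i^n,S),\quad i=1,2.
\end{equation}
The entropies in (\ref{avg}) are taken under the original i.i.d.\ law.

\emph{3) Evaluating the rate.} By Fano's inequality, both $H(U_i^n|\hat U_i^n)$ and $H(\hat U_i^n|U_i^n)$ are $o(n)$. Replacing $A_i$ by $(U_i^n,W_i^n)$ thus changes each entropy in (\ref{avg}) by $o(n)$. For the first entropy,
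\begin{align*}
&H(U_i^n,W_i^n|Y_j^n,S)\\
&\quad\overset{(a)}{\ge} H(U_i^n,W_i^n|Z_i^n,S_i)\\
&\quad\overset{(b)}{=} H(U_i^n|Z_i^n,S_i)+nH(W_i|U_i,Z_i)\\
&\quad\overset{(c)}{\ge} n[r_{if}]^+ +nH(W_i|U_i,Z_i)-o(n).
\end{align*}
Here (a) holds because $(Y_j^n,S_j)$ is a function of $Z_i^n$, and (b) because $S_i$ is a function of $U_i^n$. For (c), note that $H(U_i^n|Z_i^n,S_i)$ is nonnegative and is also at least $nH(U_i|Z_i)-H(S_i)$, and use (\ref{rf}) and (\ref{HS}). For the second entropy, $U_i^n$ is decodable from $(S_i,X_i^n)$, so Fano's inequality gives
\[
H(U_i^n,W_i^n|X_i^n,S)\le o(n)+nH(W_i|U_i,X_i).
\]
Subtracting and using (\ref{rb}), we get
\[
R_i^{(n)}\ge[r_{if}]^+ +r_{ib}-o(1),\qquad i=1,2.
\]
Let $n\to\infty$. By Remark \ref{rem:basic}(a,b), $\mathcal C$ contains every rectangle in the theorem and their closed convex hull. \hfill$\blacksquare$

\section*{Appendix II: Proof of Proposition \ref{pro}}
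\noindent From Appendix I we use only Lemma \ref{lem}. Let $m$ be the block length. BS$i$ sends an i.i.d.\ sequence $X_i^m$, and User $i$ draws $A_i^m$ from $Y_i^m$ symbol by symbol through $p(a_i|y_i)$. The message $F_i$ and the key $K_i$ are the labels of $A_i^m$ in two independent random binnings, with
\[
\big\lceil 2^{mH(A_i|X_i)+2m^{2/3}}\big\rceil
\quad\text{and}\quad
\big\lceil 2^{m[d_i]^+}\big\rceil
\]
labels, respectively. Together they form a random binning with at least $2^{mH(A_i|Y_j)+2m^{2/3}}$ labels. By Lemma \ref{lem}, we can fix the binnings so that $A_i^m$ is decodable with vanishing error both from $(F_i,X_i^m)$ and from $(F_i,K_i,Y_j^m)$.

The first decoder lets BS$i$ compute the key, which gives (\ref{rel}). The second decoder and Fano's inequality give
\begin{align*}
H(K_i|F_i,Y_j^m)&=H(A_i^m|Y_j^m)-H(F_i|Y_j^m)\\
&\qquad-H(A_i^m|F_i,K_i,Y_j^m)\\
&\ge md_i-o(m).
\end{align*}
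The left side is also nonnegative, so
\[
m[d_i]^+-o(m)\le H(K_i|F_i,Y_j^m)\le H(K_i)\le m[d_i]^++1.
\]
This gives (\ref{rate}) and $I(K_i;F_i,Y_j^m)=o(m)$. Finally, User $j$ produces $(F_j,K_j)$ from $Y_j^m$ and private randomness. Hence
\begin{equation}\label{markov}
H(K_i|K_j,Y_j^m,F_1,F_2)=H(K_i|F_i,Y_j^m),
\end{equation}
and (\ref{sec}) follows. \hfill$\blacksquare$

\section*{Appendix III: Proof of Corollary \ref{col}}
\noindent The left side of (\ref{strong}) adds over independent blocks, so Remark \ref{rem:basic} also holds for this criterion. By Appendix I, it suffices to prove Proposition \ref{pro} under (\ref{strong}). We use the standard privacy amplification estimate of \cite{BBCM,Hayashi} and include its proof.

If $d_i\le0$, let $F_i$ and $K_i$ be constant. Otherwise take $0<2\delta<\min\{d_i,\varepsilon\}$ and write $A=A_i$, $Y=Y_j$. Run the scheme of Appendix II with
\[
L=\big\lceil2^{m(H(A|X_i)+\delta)}\big\rceil,\qquad
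M=\big\lceil2^{m(d_i-2\delta)}\big\rceil
\]
labels for $F_i$ and $K_i$, so that $LM\le4\cdot2^{m(H(A|Y)-\delta)}$. Let $g$ be the joint binning. For fixed $g$,
\[
\Delta(g):=\log(LM)-H(F_i,K_i|Y^m)=\mathbb E\log(LMQ)\ge0,
\]
where $Q=\sum_{a^m}p(a^m|Y^m)\,\mathbf 1\{g(a^m)=g(A^m)\}$.

Given $(A^m,Y^m)$, the mean of $Q$ over $g$ is at most $p(A^m|Y^m)+1/(LM)$. For $0<t\le1$ and $x\ge0$ we have $\ln(1+x)\le x^t/t$. With Jensen's inequality, this yields
\[
\mathbb E_g\Delta(g)\le\mathbb E\log\big(1+LM\,p(A^m|Y^m)\big)
\le\frac{4\varphi(t)^m}{t\ln2},
\]
where $\varphi(t)=\mathbb E\big[(2^{H(A|Y)-\delta}p(A|Y))^t\big]$. Since $\varphi(0)=1$ and $\varphi'(0)=-\delta\ln2<0$, a small $t>0$ has $\varphi(t)<1$. Thus $\mathbb E_g\Delta(g)\to0$.

Lemma \ref{lem} applies to the decoder at BS$i$ for large $m$. We can therefore fix $g$ so that both its error probability and $\Delta(g)$ tend to $0$. Since $H(F_i|Y^m)\le\log L$,
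\[
\log M-H(K_i|F_i,Y^m)\le\Delta(g)\to0.
\]
This gives (\ref{rate}) and, by (\ref{markov}), condition (\ref{strong}). \hfill$\blacksquare$

\end{document}
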